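# On the number of integrations in formulas for log-gas correlations at rational temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p,q$ be coprime. Suppose that the bulk $n$-point correlation function of the log-gas with weight $\prod|z_i-z_j|^{2p/q}$ is a finite sum of $d$-fold integrals $\int Ae^{ig}$, where $A$ and $g$ are piecewise algebraic and homogeneous in the distances between the points, $g$ of degree one. Under mild convergence conditions we prove that $d\ge\frac34\lfloor\frac n2\rfloor(p+q-3)-(n-2)$. For $n=2$, Ha's formula has $d=p+q$.

---

Place $N$ points $z_1,\dots,z_N$ on the unit circle with joint density proportional to
$$\prod_{i<j}|z_i-z_j|^{2\beta}.$$
This is the convention of Okounkov's paper [Ok], so the Dyson index is $2\beta$. Throughout,
$$\beta=p/q,\qquad \gcd(p,q)=1,\qquad \theta=1/\beta .$$
Put $z_j=e^{iy_j/N}$ and let $N\to\infty$. The $n$-point correlation function tends to a limit $\rho_n$, with $\rho_1=1/2\pi$. For $y_1<\dots<y_n$ we regard $\rho_n$ as a function of the gaps $u_i=y_{i+1}-y_i$, and we write $|u|=\sum u_i$. The structure factor is
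$$S(k)=\lim_{N\to\infty,\ K/N\to k}\frac1N\,\mathbb E\,\Big|\sum_i z_i^K\Big|^2,\qquad k>0 .$$

Ha [Ha] expressed $\rho_2$ as an integral over $p$ quasi-holes and $q$ quasi-particles. Okounkov [Ok] expressed $\rho_n$ as a sum of integrals, the largest of which has $n(p+q-1)$ variables. We ask how many of these integrations can be removed.

By a *formula of Ha type with $d$ integrations* we mean an identity
$$\rho_n(u)=\sum_{\nu}\int_{\mathbb R^d}A_\nu(t,u)\,e^{ig_\nu(t,u)}\,dt,\qquad u\in(0,\infty)^{n-1},\tag{1.1}$$
in which the sum is finite and the following conditions hold.

1. The functions $A_\nu$ and $g_\nu$ are complex valued and semialgebraic. Their coefficients may be transcendental, and $A_\nu$ may vanish outside some domain.
2. In the variables $u$, the function $A_\nu$ is homogeneous of some degree $s_\nu\in\mathbb Q$, and $g_\nu$ is homogeneous of degree $1$.
3. We have $\operatorname{Im}g_\nu\ge -C|u|$ for a constant $C$. For some integer $L\ge0$ and some nonzero homogeneous polynomial $B(u)$, the functions $BA_\nu(1+|g_\nu|)^{-L}$ are integrable over $\mathbb R^d\times\{|u|=1\}$.

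The integrals may be oscillatory: we understand (1.1) as an identity of distributions on almost every ray. Here is our **main result**.

*Every formula of Ha type for $\rho_n$, $n\ge2$, has*
$$d\ \ge\ \frac34\Big\lfloor\frac n2\Big\rfloor(p+q-3)-(n-2).\tag{1.2}$$
*If on some interval $0<k<\delta$ the structure factor equals an absolutely convergent integral $\int_{\mathbb R^d}A(t,k)\,dt$ with $A$ semialgebraic, then*
$$d\ \ge\ \tfrac34(p+q-3).\tag{1.3}$$

Ha's formula reads
$$\rho_2(u)=\frac1{4\pi^2}+\mathrm{const}\int_{[0,1]^p}dx\int_{[0,\infty)^q}d\xi\ Q^2\,G(x\,|\,\xi;\beta)\cos(Qu),\qquad Q=\sum x_i+\sum\xi_j,$$
where $G$ is the algebraic form factor (1.3) of [Ok]. It satisfies conditions 1–3. The least number of integrations for $\rho_2$ therefore lies between $\frac34(p+q-3)$ and $p+q$. Asymptotically, at most a quarter of Ha's integrations can be saved. We do not know whether $\frac34$ can be replaced by $1$.

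The integrand in [Ok] contains multivariate Bessel functions, so that formula is not literally of the form (1.1). For large $n$ and $p+q$, the bound (1.2) says that any reduction of it to this form keeps at least $\frac38-o(1)$ times its number of integrations. The dependence on $n$ comes from the region where the points split into distant pairs. For $n\ge3$ we prove no matching upper bound.

The obstruction is arithmetic. The Taylor coefficients of $S(k)$ at $k=0+$ are rational. For every large prime $\ell\equiv p+q \pmod{pq}$ we find a coefficient, of index $O(\ell)$, whose denominator contains $\ell$ to a power at least $\frac34(p+q-3)$. In this range of indices a $d$-fold integral can produce only $\ell^d$.

Section 2 recalls what we need about correlation functions and Jack polynomials. In Section 3 we expand $S(k)$ and encode its coefficients in a continued fraction, which we reduce modulo $\ell$ in Section 4. Section 5 bounds the denominators of an arbitrary $d$-fold integral. The two bounds are compared in Section 6.

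All earlier results known to us construct formulas rather than bound them from below. For integer $\beta$, Forrester found a formula of Ha type for $\rho_2$ with $2\beta$ integrations [F1, Ch. 13] and a differential equation of order $2\beta+1$ [F2]. Qu and Valkó [QV] and Assiotis and Najnudel [AN] gave stochastic representations for all $\beta>0$. For $\beta=3$, the function $\rho_2$ was recently written in terms of ordinary Bessel functions [Q+]. By (1.2), one-fold integrals of the form (1.1) cannot represent $\rho_2$ unless $\beta\in\{\frac13,\frac12,1,2,3\}$. The polynomial structure of the coefficients of $S(k)$, and their symmetry under $\beta\mapsto1/\beta$, go back to Forrester, Jancovici and McAnally [FJM].

## 2. Correlation functions and Jack polynomials

### 2.1. Two properties of $\rho_n$

The rescaled $n$-point functions of the $N$-particle gas are bounded uniformly in $N$. They converge pointwise to the correlation functions $\rho_n$ of the $\mathrm{Sine}_{2\beta}$ process, which are continuous. See [AN], Theorem 1.8 and its proof; the uniform bound follows from the moment estimate in Proposition 3.5 there.

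Split $y=(y',y'')\in\mathbb R^j\times\mathbb R^{n-j}$. Then
$$\rho_n(y',y''+T)\to\rho_j(y')\,\rho_{n-j}(y''),\qquad T\to+\infty,\tag{2.1}$$
after integration against any function in $L^1(\mathbb R^n)$. For indicators of products of disjoint intervals this is Theorem 1.2 of Dumaz and Malvy [DM]. The general case follows by density, because $\rho_n$ is bounded.

### 2.2. Jack polynomials

As in [Ok], $P_\lambda(x;\theta)$ is the monic Jack polynomial. In terms of arm and leg lengths, put
$$H(\lambda)=\prod_{\square\in\lambda}(a(\square)+\theta l(\square)+1),\qquad H'(\lambda)=\prod_{\square\in\lambda}(a(\square)+\theta l(\square)+\theta).$$
Put also
$$(z)_\lambda=\prod_{(i,j)\in\lambda}\big(z+j-1-\theta(i-1)\big),$$
and let $(z)^\circ_\lambda$ be the same product without the square $(1,1)$. For a single row, $(z)_m$ is the rising factorial. The parameter is $\theta$ unless another one is shown.

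We have [M, VI.10]
$$P_\lambda(1^r)=\frac{(r\theta)_\lambda}{H'(\lambda)},\qquad \prod_i(1-x_i)^{-z}=\sum_\lambda\frac{(z)_\lambda}{H(\lambda)}P_\lambda(x).\tag{2.2}$$
Differentiation at $z=0$ gives
$$\sum_i x_i^m=m\sum_{|\lambda|=m}\frac{(0)^\circ_\lambda}{H(\lambda)}P_\lambda(x).\tag{2.3}$$
Under conjugation of diagrams,
$$(z)_\lambda=(-\theta)^{|\lambda|}(-\beta z;\beta)_{\lambda'},\qquad H(\lambda)H'(\lambda)=\theta^{2|\lambda|}H(\lambda';\beta)H'(\lambda';\beta).\tag{2.4}$$
The polynomials $P_{\lambda'}(z_1,\dots,z_N;\beta)$ are orthogonal for the log-gas measure. For $|\lambda|\le N$, formula [M, VI.10.37] becomes
$$\mathbb E\,|P_{\lambda'}(z;\beta)|^2=\frac{(-N)_\lambda}{(1-\theta-N)_\lambda}\,\frac{H(\lambda';\beta)}{H'(\lambda';\beta)}.\tag{2.5}$$

We also use Kadell's integral and its Laguerre limit [Ka; F1, Ch. 12]. For the probability density on $[0,1]^r$ proportional to
$$\prod_i x_i^{a-(r-1)\theta-1}(1-x_i)^{b-a-(r-1)\theta-1}\prod_{i<j}|x_i-x_j|^{2\theta},$$
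the mean of $P_\lambda(x)/P_\lambda(1^r)$ is $(a)_\lambda/(b)_\lambda$. For the probability density on $[0,\infty)^r$ proportional to
$$\prod_i x_i^{a-(r-1)\theta-1}e^{-x_i}\prod_{i<j}|x_i-x_j|^{2\theta},\tag{2.6}$$
this mean is $(a)_\lambda$.

### 2.3. Two summation formulas

The binomial formula [OO] states that
$$\frac{P_\lambda(1+x_1,\dots,1+x_r)}{P_\lambda(1^r)}=\sum_{\mu\subset\lambda}\binom\lambda\mu\frac{P_\mu(x)}{P_\mu(1^r)},\tag{2.7}$$
with coefficients independent of $r$. For $|\mu|=m$ put
$$M_m(\mu)=m\theta\,\frac{\big((0)^\circ_\mu\big)^2}{H(\mu)H'(\mu)},\qquad M_0(\varnothing)=1 .$$
The next two identities are known. The first is a limiting case of the coherence of Kerov's $z$-measures [Ke].

**Lemma 2.1.** *For $|\mu|=m$ we have*
$$\sum_{|\lambda|=K}M_K(\lambda)\binom\lambda\mu=\binom Km M_m(\mu).\tag{2.8}$$
*In particular, $M_K$ is a probability measure. Moreover,*
$$\frac{(b-a)_\lambda}{(b)_\lambda}=\sum_{\mu\subset\lambda}(-1)^{|\mu|}\binom\lambda\mu\frac{(a)_\mu}{(b)_\mu}.\tag{2.9}$$

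*Proof.* Expand $\prod_{i\le r}(1-\xi-\xi x_i)^{-z}$ by (2.2), once in the variables $\xi(1+x_i)$ and once in the variables $\xi x_i/(1-\xi)$. With $z'=r\theta$, formula (2.7) gives
$$\sum_\lambda\frac{(z)_\lambda(z')_\lambda}{H(\lambda)H'(\lambda)}\binom\lambda\mu\xi^{|\lambda|}=\frac{(z)_\mu(z')_\mu}{H(\mu)H'(\mu)}\,\xi^m(1-\xi)^{-m-zz'/\theta}.$$
The coefficients of $\xi^K$ are polynomials in $z,z'$. For $K\ge1$, divide them by $zz'$ and let $z,z'\to0$. This gives (2.8). For (2.9), replace $x$ by $-x$ in (2.7) and apply Kadell's integral. ∎

## 3. Expansion of $S(k)$

Define $F_0=1$ and, for $m\ge1$,
$$F_m(z,z';\theta)=m\theta\sum_{|\mu|=m}\frac{(0)^\circ_\mu\,(z)^\circ_\mu\,(z')_\mu}{H(\mu)H'(\mu)} .$$
The definition and (2.4) give, for $m\ge1$,
$$zF_m(z,z';\theta)=z'F_m(z',z;\theta),\qquad F_m(z,z';\theta)=(-\theta)^mF_m(-\beta z,-\beta z';\beta).\tag{3.1}$$

**Proposition 3.1.** *Let $0<2\delta<\min(1,\beta)$. For $0<k\le\delta$,*
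$$S(k)=\sum_{j\ge1}\sigma_j\frac{k^j}{j!},\qquad \sigma_j=j\,\theta\,F_{j-1}(0,1-\theta;\theta).\tag{3.2}$$
*The series converges for $|k|\le2\delta$. As $N\to\infty$, the difference $N^{-1}\mathbb E|\sum z_i^K|^2-S(K/N)$ tends to $0$ uniformly in $1\le K\le\delta N$.*

*Proof.* Expand $\sum z_i^K$ by (2.3) with parameter $\beta$, as in [JM]. Formulas (2.4) and (2.5) give
$$\mathbb E\Big|\sum z_i^K\Big|^2=\theta K\sum_{|\lambda|=K}M_K(\lambda)\frac{(-N)_\lambda}{(1-\theta-N)_\lambda}.$$
Apply (2.9) with $a=1-\theta$ and $b=1-\theta-N$, and then (2.8). The right side becomes
$$\theta K\sum_{m\le K}\binom Km\sum_{|\mu|=m}M_m(\mu)\prod_{(i,j)\in\mu}\frac{j-\theta i}{N-j+\theta i}.$$
If the squares of $\mu$ are numbered row by row, the square $(i,j)$ has number at least $ij$. Hence $\prod|j-\theta i|\le\max(1,\theta)^m\,m!$, and the $m$-th term of the sum is at most $(2\delta\max(1,\theta))^m$ in absolute value. We may therefore pass to the limit term by term, uniformly in $K/N$. Finally, $\sum_\mu M_m(\mu)(1-\theta)_\mu=F_m(0,1-\theta;\theta)$. ∎

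The hook products in $F_m$ make it hard to reduce modulo a prime, so we need a formula without denominators. Put
$$\alpha_0=z,\qquad\alpha_1=z',\qquad\alpha_{j+2}=\alpha_j-\theta .$$
For integers $j,\nu\ge0$ define series $R_j(\nu)\in\mathbb Z[z,z',\theta][[t]]$ by $R_j(0)=1$ and
$$R_{j-1}(\nu)=\sum_{m\ge0}\frac{(\nu)_m}{m!}\,(\alpha_j)_m\,t^m\,R_j(m).\tag{3.3}$$
These relations determine the series order by order in $t$. All of them have constant term $1$.

**Lemma 3.2.** $R_j(1)=\sum_m F_m(\alpha_j,\alpha_{j+1};\theta)\,t^m$.

*Proof.* It suffices to treat $j=0$. By polynomiality we may take $z=r\theta$ with $r\in\mathbb N$, and $z'$ large. By (2.2), (2.3) and the Laguerre integral, $F_m(z,z';\theta)$ is the mean of $\frac1r\sum x_i^m$ for the density (2.6) with $a=z'$.

Let $\gamma_1,\dots,\gamma_{2r-1}$ be independent gamma variables with shapes $\alpha_1,\dots,\alpha_{2r-1}$. Let $W$ be the lower bidiagonal matrix with diagonal $\sqrt{\gamma_1},\sqrt{\gamma_3},\dots$ and subdiagonal $\sqrt{\gamma_2},\sqrt{\gamma_4},\dots$. By Dumitriu and Edelman [DE], the eigenvalues of $WW^{T}$ have the law (2.6). The squared first coordinates of its unit eigenvectors are exchangeable and independent of the eigenvalues. Hence $F_m=\mathbb E\,((WW^T)^m)_{11}$.

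The series $\sum_m t^m((WW^T)^m)_{11}$ is the Stieltjes continued fraction $f_0$, where
$$f_{j-1}=(1-t\gamma_jf_j)^{-1},\qquad f_{2r-1}=1 .$$
Expanding $f_{j-1}^\nu$ by the binomial theorem, we see that the series $\mathbb Ef_j^\nu$ satisfy (3.3). Since $\alpha_{2r}=0$, we also have $R_{2r-1}(\nu)=1$. Thus $\mathbb Ef_j^\nu=R_j(\nu)$. ∎

The next relation resembles the differential-difference systems of [F2, QV].

**Lemma 3.3.** *For $\nu\ge1$,*
$$\theta\,t\frac{d}{dt}R_j(\nu)=\nu\Big[(\alpha_j+\nu)R_j(\nu+1)-(\alpha_j-\alpha_{j+1}+\nu)R_j(\nu)-\frac{R_j(\nu)-R_j(\nu-1)}t\Big].\tag{3.4}$$

*Proof.* Let $\mathcal D_j(\nu)$ be the left side minus the right side, and let $\mathcal D_j(0)=0$. These are power series in $t$. Put
$$a_m=\frac{(\alpha_j)_m\,t^m}{m!}R_j(m),\qquad b_m=(m+\alpha_j)a_m-\frac{m+1}{t}\,a_{m+1},\qquad b_{-1}=0,$$
so that $R_{j-1}(\nu)=\sum(\nu)_ma_m$. We use the identities
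$$\nu(\nu+1)_m=(\nu)_{m+1}=(\nu+m)(\nu)_m,\qquad (\nu)_m-(\nu-1)_m=m(\nu)_{m-1}.$$
They give
$$\mathcal D_{j-1}(\nu)=\sum_m(\nu)_m\big(\theta ta_m'-m\alpha_{j-1}a_m-\nu b_m\big)=\sum_m(\nu)_m\big(\theta ta_m'-m\alpha_{j-1}a_m+mb_m-b_{m-1}\big).$$
Since $\alpha_{j-1}-\theta=\alpha_{j+1}$, the last bracket equals $(\alpha_j)_m\,t^m\mathcal D_j(m)/m!$. The term $m=0$ vanishes. By induction, every $\mathcal D_j(\nu)$ is divisible by every power of $t$. ∎

## 4. The expansion (3.2) modulo a prime

By Lemma 3.2, the numbers $\sigma_j$ lie in $\mathbb Z[1/p]$. Put
$$w(p)=\begin{cases}\frac34p-\frac12,&p\text{ even},\\[2pt] \frac34p-\frac12-\frac1{4p},&p\text{ odd}.\end{cases}$$
Note that $w(1)=0$. In this section $O(1)$ denotes a quantity bounded in terms of $p$ and $q$.

**Proposition 4.1.** *Suppose that $\max(p,q)\ge3$, and let $\ell\equiv p+q\pmod{pq}$ be a large prime. Then there is a last index $j_\ell$ for which $\sigma_{j_\ell}\not\equiv0\pmod\ell$, and*
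$$j_\ell=\big(w(p)+w(q)\big)\,\ell+O(1).$$

Write $\ell=ph+q$, so that $\theta\equiv-h\pmod\ell$. We shall need two sequences of parameters, both of the form
$$\alpha_{2i-1}=a-i\theta,\qquad\alpha_{2i}=b-i\theta,\qquad (a,b)=(1,0)\ \text{ or }\ (q,q).\tag{4.1}$$
For $0\le j\le2p-1$ we have $\alpha_j\equiv-c_j$, where
$$c_{2i-1}=\ell-a-ih,\qquad c_{2i}=\ell-b-ih .$$
Thus $c_0\le\ell$, and $0\le c_j<\ell$ for $j\ge1$. Also
$$c_j=\Big\lfloor\frac{2p-j}2\Big\rfloor h+O(1),\qquad c_{2p-1}=q-a,\qquad c_{j-1}+c_j=2\ell-a-b-jh.\tag{4.2}$$

For the rest of this section all series are reduced modulo $\ell$. The factor $(\alpha_j)_m$ is nonzero exactly when $m\le c_j$, so the sum (3.3) stops at $m=c_j$. Put
$$X_j=\max_{0\le\nu\le c_j}\deg R_j(\nu),$$
where a series that is not a polynomial has degree $\infty$. For $1\le\nu<c_j$, relation (3.4) can be solved for $R_j(\nu+1)$, and this does not raise degrees. Hence
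$$X_j=\deg R_j(1)\qquad\text{if }c_j\ge1.\tag{4.3}$$

**Lemma 4.2.** *Let $p\ge2$, let the parameters be as in (4.1), and suppose that $X_{2p-1}<\infty$. Then*
$$X_0=X_{2p-1}+w(p)\,\ell+O(1).$$
*Moreover, $\theta X_0\equiv-r(r+\alpha_0-\alpha_1)$ for some integer $r$ with $\ell/2-O(1)\le r\le\ell$.*

*Proof of Lemma.* By (3.3), all $X_j$ with $j\le 2p-1$ are finite. Let $r_j$ be the largest $\nu\le c_j$ with $\deg R_j(\nu)=X_j$. Put
$$Y_j=\max_{0\le\nu\le c_j}\big(\nu+\deg R_j(\nu)\big),$$
and let $s_j$ be the smallest $\nu$ at which this maximum is attained. Since $X_j+r_j\le Y_j\le X_j+s_j$, we have $r_j\le s_j\le c_j$.

*Step 1: two congruences.* Take the coefficient of $t^{X_j}$ in (3.4) with $\nu=r_j$. The term with $R_j(\nu+1)$ does not contribute: it has lower degree if $\nu<c_j$, and its factor vanishes if $\nu=c_j$. The terms divided by $t$ have lower degree. Hence
$$\theta X_j\equiv-r_j(r_j+\alpha_j-\alpha_{j+1}).\tag{4.4}$$
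Next take the coefficient of $t^{Y_j-s_j}$ with $\nu=s_j$. The same terms drop out, the one with $R_j(\nu-1)$ by the minimality of $s_j$. Using $\alpha_{j+1}+\theta=\alpha_{j-1}$, we get for $j\ge1$
$$\theta Y_j\equiv-s_j(s_j+\alpha_j-\alpha_{j-1}).\tag{4.5}$$
If $r_j=0$, respectively $s_j=0$, the congruence is trivial.

*Step 2: from $j$ to $j-1$.* We claim that if $j$ is odd or $s_j\ge2$, then
$$X_{j-1}=Y_j,\qquad r_{j-1}\in\{\ell-s_j,\ \ s_j+c_{j-1}-c_j\}.\tag{4.6}$$

By (3.3), $\deg R_{j-1}(\nu)\le Y_j$. The coefficient of $t^{Y_j}$ in $R_{j-1}(\nu)$ has the form $\sum_{m=s_j}^{c_j}e_m(\nu)_m$ with $e_{s_j}\ne0$. This is a nonzero polynomial in $\nu$ of degree at most $c_j$.

If $j$ is odd, then $c_{j-1}>c_j$, so the polynomial cannot vanish at all of $0,\dots,c_{j-1}$. If $j$ is even, then $c_j-1\le c_{j-1}<\ell-1$, and $s_j\ge2$ gives the polynomial the further root $\nu=-1$. Again it cannot vanish at all of $0,\dots,c_{j-1}$. Hence $X_{j-1}=Y_j$.

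Now (4.4) for $j-1$ and (4.5) for $j$ give
$$(r_{j-1}+s_j)\big((c_{j-1}-r_{j-1})-(c_j-s_j)\big)\equiv0 .$$
By (4.3) we have $r_{j-1}\ge1$. So $0<r_{j-1}+s_j<2\ell$, while $c_{j-1}-r_{j-1}$ and $c_j-s_j$ both lie in $[0,\ell-1]$. This proves (4.6).

*Step 3: large $j$.* We show by descending induction that
$$c_j-r_j\le q,\qquad p-1\le j\le2p-1 .$$
For $j=2p-1$ this follows from (4.2). Suppose that it holds for some $j\ge p$. If $j$ is even, then $s_j\ge c_j-q\ge2$ for large $\ell$, so (4.6) applies in every case. Its first alternative gives $c_{j-1}-r_{j-1}\le c_{j-1}+c_j-\ell\le q$. Its second gives $c_{j-1}-r_{j-1}=c_j-s_j\le q$.

Let $J$ be the even one of the numbers $p-1$, $p-2$. For all $j>J$ we now have $X_{j-1}=Y_j=X_j+c_j+O(1)$. Summing and using (4.2), we get
$$X_J=X_{2p-1}+\Big\lfloor\frac{(2p-1-J)^2}4\Big\rfloor h+O(1).\tag{4.7}$$
If $p$ is odd, then $r_J=c_{p-1}+O(1)$. If $p$ is even, then by (4.6) the number $r_J$ is $\ell-c_{p-1}$ or $c_{p-2}$, up to $O(1)$. In all cases the bounds
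$$\ell/2-O(1)\le r_j\le\ell/2+h+O(1)\tag{4.8}$$
hold for $j=J$.

*Step 4: small $j$.* Let $j$ be even with $2\le j\le J$, and assume (4.8). For $1\le\nu\le c_{j-1}$, the factor $(\nu)_m$ in (3.3) is nonzero exactly when $m\le\ell-\nu$. Hence
$$\nu+\deg R_{j-1}(\nu)\le\ell+X_j,$$
with equality exactly when $\ell-\nu\le c_j$ and $\deg R_j(\ell-\nu)=X_j$.

The value $\nu=\ell-r_j$ is allowed, because $c_{j-1}\ge\ell/2+h/2-O(1)$. Therefore $Y_{j-1}=\ell+X_j$ and $s_{j-1}=\ell-r_j$. Since $j-1$ is odd, (4.6) gives
$$X_{j-2}=X_j+\ell,\qquad r_{j-2}=r_j\quad\text{or}\quad r_{j-2}=\ell+h-r_j+O(1).$$
So (4.8) holds for $j-2$.

It follows that $X_0=X_J+J\ell/2$. Together with (4.7) and $h=\ell/p+O(1)$, this gives the first assertion for both parities of $p$. The second assertion is (4.4) and (4.8) for $j=0$. ∎

*Proof of Proposition.* By (3.1),
$$F_m(0,1-\theta;\theta)=(-\theta)^mF_m(0,1-\beta;\beta).$$
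The statement is therefore symmetric in $p$ and $q$, and we may assume that $p\ge3$. Take $(a,b)=(1,0)$ in (4.1), so that $R_0(1)=\sum F_m(0,1-\theta;\theta)t^m$.

We first show that
$$X_{2p-1}=w(q)\,\ell+O(1).\tag{4.9}$$
If $q=1$, then $c_{2p-1}=0$ and $X_{2p-1}=0$. Let $q\ge2$. Then $X_{2p-1}=\deg R_{2p-1}(1)$ and $(\alpha_{2p-1},\alpha_{2p})=(1-q,-q)$. For $m\ge1$, the identities (3.1) give
$$F_m(1-q,-q;\theta)=(-\theta)^m\frac q{q-1}\,F_m(p,p-\beta;\beta).$$
The parameters on the right are the second choice in (4.1), with $p$ and $q$ interchanged. We may apply the Lemma to them, because $\ell\equiv p\pmod q$ and, for that sequence, $c_{2q-1}=0$ and $X_{2q-1}=0$. This gives (4.9).

A second application of the Lemma gives
$$\deg R_0(1)=X_0=\big(w(p)+w(q)\big)\ell+O(1).$$
Moreover,
$$\theta(X_0+1)\equiv\theta-r(r+\theta-1)\equiv-(r-1)(r-h).$$
This is nonzero, since $\ell/2-O(1)\le r\le\ell$ and $h\le\ell/3$. By (3.2), the last index is $j_\ell=X_0+1$. ∎

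## 5. Denominators of a $d$-fold integral

This section does not involve the log-gas. It is well known that solutions of Picard–Fuchs equations have controlled denominators; see Katz [Kz] and Fischler and Rivoal [FR]. We need a version at singular points in which the exponent is the dimension of the integral, so we give a proof. It borrows the use of torsion cohomology sheaves from Abbott, Kedlaya and Roe [AKR], and the idea of a projector onto horizontal sections from [Kz].

**Proposition 5.1.** *Let $\Phi$ be holomorphic on a connected open set $\Omega\subset\mathbb C^r$ that contains some cube $(0,\delta)^r$. Suppose that on a nonempty open subset of $\Omega\cap\mathbb R^r$ it equals an absolutely convergent integral $\int_{\mathbb R^d}A(t,k)\,dt$ with $A$ semialgebraic.*

*(a) There is a substitution*
$$k_1=x_1^b,\qquad k_i=k_{i-1}^a\,x_i^b\quad(i>1),\qquad a,b\in\mathbb N,\tag{5.1}$$
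*such that, for small positive $x$, the function $\Phi$ is a polynomial in the $\log x_i$ whose coefficients are convergent power series divided by a monomial. We rewrite this expansion as*
$$\Phi=\sum_{\mu\in\mathbb Q^r}\ \sum_{j\in\mathbb Z_{\ge0}^r}\Phi_{\mu,j}\,k^\mu(\log k)^j .$$

*(b) Fix a constant $C_0$ and finitely many nonzero complex numbers. For every large prime $\ell$ there is a valuation $v$, on a field containing these numbers and all $\Phi_{\mu,j}$, such that $v(\ell)=1$, the given numbers are units, and*
$$v(\Phi_{\mu,j})\ge-d\qquad\text{whenever}\quad\sum|\mu_i|\le C_0\ell .$$

We begin by writing $\Phi$ as a period, as in [BB]. After taking real and imaginary parts and decomposing into cells, we may treat one open cell on which $A$ is real, analytic and algebraic.

Compactify the Zariski closure of the graph of $A$ over the $k$-space and resolve its singularities over $\mathbb R$. We can arrange that one simple normal crossings divisor contains the exceptional locus, the part at infinity, the zeros and poles of the relative form $\omega=A\,dt_1\wedge\dots\wedge dt_d$, and the preimages of the branch locus and of the boundary of the cell. Write this divisor as $D+Z$, where $D$ consists of the poles of $\omega$.

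Outside a hypersurface $\Delta(k)=0$ we obtain a smooth projective family $V_k$ of dimension $d$, in which $D+Z$ has relative normal crossings. The domain of integration is a union of components of the real locus of $V_k\setminus(D\cup Z)$. Its closure misses $D$, since a form with a monomial pole is not integrable over an orthant. It therefore defines a locally constant class in $H_d(V_k\setminus D,\,Z\setminus D)$.

Take the disjoint union of these families over all cells. Then $\Phi$ is a period of an algebraic section of the bundle
$$\mathcal H=H^d(V_k\setminus D,\,Z\setminus D)=\mathbb H^d\big(V_k,\ \Omega^\bullet(\log(D+Z))(-Z)\big).$$
By analytic continuation this holds throughout $\Omega\setminus\{\Delta=0\}$. The Gauss–Manin connection on $\mathcal H$ has regular singularities and quasi-unipotent local monodromy [D, Kz]. For pairs, these two facts follow from the absolute case by the exact sequences of the strata of $Z$.

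Choose $a>\deg\Delta$. The substitution (5.1) then turns $\Delta$ into a monomial times a polynomial that does not vanish at $x=0$. Choose $b$ so that the monodromy around each $x_i=0$ is unipotent.

Let $\omega_1,\dots,\omega_\varrho$ be an algebraic basis, near $x=0$, of Deligne's canonical extension of $\mathcal H$ [D, II.5]. Put $\vartheta_i=x_i\,\partial/\partial x_i$. The period matrix $\mathcal Y$, whose rows are indexed by this basis, satisfies $\vartheta_i\mathcal Y=\Lambda_i(x)\mathcal Y$. The matrices $\Lambda_i$ are rational and regular at $0$, and the $\Lambda_i(0)$ are nilpotent and commute. After a constant change of the basis of cycles,
$$\mathcal Y=U(x)\prod_ix_i^{\Lambda_i(0)},\qquad \Phi=f(x)\,\mathcal Y\,\eta.\tag{5.2}$$
Here $U$ is holomorphic with $U(0)=1$, $\eta$ is a constant column, and $f$ is a rational row whose poles near $0$ lie on the coordinate hyperplanes. This proves (a).

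All these algebraic data, the column $\eta$, and the numbers given in (b) are defined over a finitely generated ring $\mathcal O_0\subset\mathbb C$. After inverting finitely many elements, we may assume that $\mathcal O_0$ is smooth over $\mathbb Z$ and that any prescribed finite set of its nonzero elements consists of units. For large $\ell$, the localization of $\mathcal O_0$ at a minimal prime over $\ell$ defines a valuation $v$ with $v(\ell)=1$. We extend $v$ to polynomials in $x$ as the minimum over their coefficients, and then to rational functions.

**Lemma 5.2.** *For a multi-index $m$, let $\Theta_m$ be the rational matrix $\mathcal Y\,\partial_x^m(\mathcal Y^{-1})/m!$. If $\ell$ is large and $|m|<\ell^2$, then $v(\Theta_m)\ge-d$.*

*Proof of Lemma.* Let $\mathcal O$ be the valuation ring of $v$ in the field of rational functions of $x$. Spread the family out over $\mathcal O_0[x]$ with one polynomial inverted. We can do this so that the family is smooth and projective with relative normal crossings, all its relative de Rham cohomology modules are free and commute with base change, and the $\omega_i$ form a basis in degree $d$. For large $\ell$ the inverted polynomial is a unit of $\mathcal O$.

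Pull the family back along $x\mapsto x+\varepsilon$ to a neighbourhood of $\varepsilon=0$ in $\operatorname{Spec}\mathcal O[\varepsilon_1,\dots,\varepsilon_r]$. Let $\mathcal K$ be the complex $\Omega^\bullet(\log(D+Z))(-Z)$ of the total space over $\mathcal O$, modulo the terms of total degree at least $\ell^2$ in $\varepsilon$ and $d\varepsilon$. Setting $\varepsilon=d\varepsilon=0$ gives an exact sequence
$$0\to\mathcal K^+\to\mathcal K\to\mathcal K^0\to0,$$
where $\mathcal K^0$ is the complex of the fibre $\varepsilon=0$.

Étale coordinates adapted to $D+Z$ locally trivialize the infinitesimal neighbourhoods of this fibre. So, locally, $\mathcal K$ is the tensor product of $\mathcal K^0$ with the truncated de Rham complex of $\mathcal O[\varepsilon]$, and the sequence splits. On the part of degree $e$ in $\varepsilon,d\varepsilon$, multiplication by $e$ is homotopic to zero, by contraction with the Euler vector field. Since $v(e)\le1$ for $1\le e<\ell^2$, the cohomology sheaves of $\mathcal K^+$ are killed by $\ell$.

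These sheaves are therefore supported on the fibre over the residue field of $\mathcal O$, which has dimension $d$. By Grothendieck's vanishing theorem, they have no cohomology in degrees above $d$.

The obstruction to lifting $\omega_i\in\mathbb H^d(\mathcal K^0)$ lies in $\mathbb H^{d+1}(\mathcal K^+)$, and it vanishes locally. In the hypercohomology spectral sequence it therefore involves only the groups $H^1,\dots,H^d$ of the cohomology sheaves. Hence it is killed by $\ell^d$, and $\ell^d\omega_i$ lifts to $\mathbb H^d(\mathcal K)$.

Setting $d\varepsilon=0$ in this lift gives a section of $\mathcal H$ over $\mathcal O[\varepsilon]/(\varepsilon)^{\ell^2}$ with initial value $\ell^d\omega_i$. The Gauss–Manin connection is the connecting homomorphism for the filtration by the degree in $d\varepsilon$ [KO]. So the covariant derivative of this section vanishes modulo $(\varepsilon)^{\ell^2-1}$. In characteristic zero such a section is unique. Its coordinates form the $i$-th row of
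$$\ell^d\,\mathcal Y(x)\,\mathcal Y(x+\varepsilon)^{-1}=\ell^d\sum_m\Theta_m\varepsilon^m .$$
Thus $\ell^d\Theta_m$ has entries in $\mathcal O$ for $|m|<\ell^2$. ∎

*Proof of Proposition.* It remains to prove (b). We have
$$x^m\Theta_m=\mathcal Y\,\prod_i\binom{\vartheta_i}{m_i}\,\mathcal Y^{-1}.$$
This matrix is a polynomial in the $\Lambda_i$ and their $\vartheta$-derivatives. Its denominator is thus a power of one fixed polynomial in $\mathcal O_0[x]$, whose constant term we may assume to be a unit. By the Lemma, its Taylor coefficients at $0$ have valuation at least $-d$ when $|m|<\ell^2$.

Every integer-valued polynomial is an integer combination of products of binomial coefficients. So the same bound holds for $\mathcal Y\,\Pi(\vartheta)\,\mathcal Y^{-1}$, for every integer-valued polynomial $\Pi$ of degree less than $\ell^2$. Given $M\in\mathbb N$, take
$$\Pi(\vartheta)=\prod_i\chi(\vartheta_i),\qquad \chi(s)=1-\Big(1-\binom{M-s}{M}^{\varrho}\Big)^{\varrho}.$$
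The polynomial $\chi$ vanishes to order at least $\varrho$ at $s=1,\dots,M$, and $\chi-1$ vanishes to order at least $\varrho$ at $s=0$. Since $\Lambda_i(0)^\varrho=0$, formula (5.2) gives
$$\Pi(\vartheta)\,\mathcal Y^{-1}=\prod_ix_i^{-\Lambda_i(0)}\cdot\big(1+\text{terms of degree}>M\big).$$
Hence $\mathcal Y\,\Pi(\vartheta)\,\mathcal Y^{-1}$ agrees with $U$ up to degree $M$.

The degree of $\Pi$ is $r\varrho^2M$, which is less than $\ell^2$ if $M=O(\ell)$ and $\ell$ is large. So the coefficients of $U$ of degree $O(\ell)$ have valuation at least $-d$. For large $\ell$, the other factors in (5.2) have integral coefficients. Finally, the exponents of $k$ and of $x$ are related by a fixed invertible rational matrix, and so are their logarithms. This proves (b). ∎

## 6. The number of integrations in (1.1)

The bounds (1.2) and (1.3) are empty if $p+q\le3$, so let $\max(p,q)\ge3$. Put
$$E=\lceil w(p)+w(q)\rceil-1 .$$
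Then $E\ge\frac34(p+q)-\frac73$. Since $E-\frac34(p+q)$ is a multiple of $\frac14$, we get
$$E\ge\tfrac34(p+q-3).\tag{6.1}$$

As $\gcd(p+q,pq)=1$, there are infinitely many primes $\ell\equiv p+q\pmod{pq}$. For every fixed integer $c\ge0$ and all large primes in this class, Proposition 4.1 shows that
$$\ell^E\ \text{ divides }\ (j_\ell-c)!\,.\tag{6.2}$$
In particular, the coefficient $\sigma_{j_\ell}/j_\ell!$ in (3.2) has valuation at most $-E$. Proposition 5.1, applied to the sum of the series (3.2), gives $d\ge E$. This proves (1.3).

To prove (1.2) we pass to Laplace transforms. Put
$$\Psi(k)=4\pi^2\int_0^\infty\rho_2(u)e^{-ku}\,du,\qquad
\varphi_j(k)=\begin{cases}(-1)^{j/2}\,\pi\,k^j/j!,&j\text{ even},\\[2pt] (-1)^{(j+1)/2}\,2\,k^j\log k/j!,&j\text{ odd}.\end{cases}$$

**Lemma 6.1.** *Set $\sigma_0=-1$. For small $k>0$,*
$$\Psi(k)=\frac1k+\sum_{j\ge0}\sigma_j\varphi_j(k)+(\text{an odd convergent power series}).$$

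*Proof.* Let $\Psi_N$ be the same transform for the $N$-particle gas. By §2.1, $\Psi_N(k)\to\Psi(k)$ for $k>0$. The Fourier series of the pair correlation function gives
$$\Psi_N(k)=\frac1k-\pi\coth(\pi Nk)+\frac1{N^2}\sum_{K\ge1}\mathbb E\Big|\sum z_i^K\Big|^2\,\frac{2k}{k^2+K^2/N^2}.$$

Take $\delta$ as in Proposition 3.1. The terms with $K>\delta N$ sum to an odd holomorphic function in $|k|<\delta$. By positivity, this function is bounded on $|k|\le\delta/2$ by a constant times its value at $\delta/2$, and hence uniformly in $N$. Along a subsequence it tends to an odd holomorphic function in $|k|<\delta/2$.

The terms with $K\le\delta N$ tend to
$$\int_0^\delta S(\kappa)\frac{2k\,d\kappa}{k^2+\kappa^2}.$$
Write $S(\kappa)=S_0(\kappa^2)+\kappa S_1(\kappa^2)$. Replacing $S_0(\kappa^2)$ and $S_1(\kappa^2)$ by $S_0(-k^2)$ and $S_1(-k^2)$ changes the integral by an odd holomorphic function of $k$. Up to another such function, the resulting elementary integral is $\pi S_0(-k^2)-2kS_1(-k^2)\log k$. This equals $\sum_{j\ge1}\sigma_j\varphi_j(k)$. ∎

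Now suppose that (1.1) holds. Multiply the polynomial $B$ of condition 3 by all its images under changes of signs of the $u_i$, and by a high even power of $u_1\cdots u_{n-1}$. We may thus assume that $B$ is even in each variable and has large degree. The function
$$\Phi(k)=\int_{(0,\infty)^{n-1}}B(u)\,\rho_n(u)\,e^{-\langle k,u\rangle}\,du$$
is holomorphic for $\operatorname{Re}k_i>0$.

*The function $\Phi$ is a $(d+n-2)$-fold integral.* Let $\operatorname{Im}g\ge-C$, and let $\psi$ be a test function on $(0,\infty)$. Integration by parts gives
$$\Big|\int\psi(\tau)\,\tau^{s}e^{i\tau g}\,d\tau\Big|\le\frac{\mathrm{const}}{(1+|g|)^{L}}\sum_{j\le L}\int\big|(\tau^s\psi)^{(j)}\big|\,e^{C\tau}d\tau .$$
By condition 3 and approximation, on almost every ray we may pair (1.1) with a high power of $\tau$ times $e^{-\kappa\tau}$, where $\kappa>\max(C,0)$. Integrating over the rays, we get for large real $k_i$
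$$\Phi(k)=\sum_\nu\Gamma(\gamma_\nu)\int_{|u|=1}\int_{\mathbb R^d}\frac{B(u)\,A_\nu(t,u)}{\big(\langle k,u\rangle-ig_\nu(t,u)\big)^{\gamma_\nu}}\,dt\,du_1\cdots du_{n-2},$$
where $\gamma_\nu=\deg B+s_\nu+n-1$. The integrands are semialgebraic. They are absolutely integrable because $\gamma_\nu>L$. So Proposition 5.1 applies to $\Phi$, with $d+n-2$ in place of $d$. In (5.1) we order the variables so that $k_2,k_4,\dots$ come last.

*Splitting the points into pairs.* Let $n\ge3$ and let $k_j$ be the last variable in this order. Write $B=u_j^{e}B_1+(\text{lower powers of }u_j)$. By (2.1) and the boundedness of $\rho_n$,
$$\lim_{k_j\to0+}\frac{k_j^{e+1}}{e!}\,\Phi(k)$$
is the Laplace transform, in the remaining gaps, of $B_1\,\rho_j\,\rho_{n-j}$. This limit is also the coefficient of $k_j^{-e-1}(\log k_j)^0$ in the expansion of $\Phi$.

Repeat this for all gaps with even index, and put $m=\lfloor n/2\rfloor$. We find that, up to a nonzero constant, the expansion of
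$$B_0(\partial)\,\big(\Psi(k_1)\Psi(k_3)\cdots\Psi(k_{2m-1})\big)\tag{6.3}$$
is a part of the expansion of $\Phi$. Here $B_0(\partial)=\sum_{\mathbf b}B_{\mathbf b}\,\partial^{\mathbf b}$ is a nonzero polynomial in the derivatives, even in each of them. For $n=2$ this holds with $B_0=B$. We include the constant, the number $\pi$, and the nonzero $B_{\mathbf b}$ among the numbers given in Proposition 5.1(b).

*A coefficient with a large denominator.* Choose $\mathbf a=(a_1,\dots,a_m)$ of least total degree with $B_{\mathbf a}\ne0$. We have $\varphi_j''=-\varphi_{j-2}$ up to a multiple of an odd power of $k$, where $\varphi_{-1}=\varphi_{-2}=0$. The odd powers of $k$ are linearly independent of the $\varphi_j$. By Lemma 6.1, the coefficient of $\prod_i\varphi_{j_\ell-a_i}(k_{2i-1})$ in (6.3) is therefore
$$\sum_{\mathbf b}(-1)^{|\mathbf b|/2}B_{\mathbf b}\prod_{i=1}^m\sigma_{j_\ell-a_i+b_i}.$$
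If $B_{\mathbf b}\neq0$ and $\mathbf b\ne\mathbf a$, then $b_i>a_i$ for some $i$, and the term is divisible by $\ell$. The term $\mathbf b=\mathbf a$ is a unit. So the sum is a unit.

Each $\varphi_{j_\ell-a_i}$ has $(j_\ell-a_i)!$ in its denominator. By (6.2), the corresponding coefficient of $\Phi$ has valuation at most $-mE$, and its index is $O(\ell)$. Proposition 5.1 now gives
$$d+n-2\ \ge\ \Big\lfloor\frac n2\Big\rfloor E .$$
Together with (6.1), this is (1.2).
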